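\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{A Note on the Communication Cost of \\ Asynchronous Federated Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

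\begin{document}

\maketitle

\begin{abstract}
We determine how often $M$ asynchronous agents must contact a server in order to learn a $d$-dimensional linear contextual bandit with the regret of a single agent. The algorithm of \citet{he2022} uses $\tilde O(dM^2)$ contacts, while earlier lower bounds are at most linear in $M$. We prove that the answer is $M\min\{M,d\}+M^2/d$ up to logarithmic factors, and give matching regret bounds for smaller budgets. Our starting point is the inequality of \citet{oetomo2019} between the determinant and the trace of a block update.
\end{abstract}

\section{Introduction}\label{sec:intro}
For $M$ agents that learn a common $d$-dimensional linear contextual bandit through a server, and that become active in an arbitrary order, \citet{he2022} prove the following guarantee for their FedLinUCB algorithm.

\begin{theorem}[\citealp{he2022}]\label{thm:old}
Over $T$ rounds, total regret $\tilde O(d\sqrt T)$ is attainable with $\tilde O(dM^2)$ contacts between an agent and the server.
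\end{theorem}

This regret is optimal up to logarithms, even for a single agent. The right number of contacts has been open. FedLinUCB follows work of \citet{wang2020} and \citet{li2022}, and its $dM^2$ reappears for finite action sets \citep{fan2023} and for linear MDPs \citep{min2023}. We know of no better bound. In the other direction, \citet{he2022} show that order $M/\log(T/M)$ contacts are needed to improve on independent learning, and \citet{min2023} show, for linear MDPs, that order $dM$ are needed to avoid regret of order $\sqrt{dMT}$.

The setting is as follows. There is an unknown $\bt\in\mathbb R^d$ with $\|\bt\|_2\le1$. In round $t\in[T]$ an adversary, who knows $\bt$ and has seen the whole past including coin tosses, chooses an agent $m_t\in[M]$ and a non-empty compact set $D_t$ in the unit ball. That agent learns $t$ and $D_t$, plays $\x_t\in D_t$, and observes $y_t=\bt^\top\x_t+\eta_t$. Given the past and $\x_t$, the noise $\eta_t$ is centred and $1$-sub-Gaussian. The agent may then \emph{contact} the server and exchange arbitrary messages with it. There is no other communication. The regret is $\sum_t(\max_{\x\in D_t}\bt^\top\x-\bt^\top\x_t)$. Let $\cR(C)$ be the minimax expected regret over algorithms that, on every instance, make at most $C$ contacts in expectation.

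Throughout, $M\ge2$, $T\ge d^2M^2$ and $L=\log T$. Our result is the following.

\begin{theorem}\label{thm:main}
There are universal constants $c,K>0$ with these properties.
\begin{enumerate}
\item[(a)] Let $C^\star=M\min\{M,d\}+M^2/d$. Then $\cR(KL^4C^\star)\le KL^5d\sqrt T$. Conversely, if $\cR(C)\le Ad\sqrt T$ with $1\le A\le c\sqrt M$, then $C\ge c\,C^\star/A^4$.
\item[(b)] In each of the two ranges below, $c\,\varphi(C)\,d\sqrt T\le\cR(C)\le KL^5\varphi(C)\,d\sqrt T$, where
\[
\varphi(C)=\begin{cases}
\max\big\{1,\,\big(M^2/(C+M)\big)^{1/2}\big\} & \text{if } C\le dM/8,\\[2pt]
\max\big\{1,\,\big(M^2/(dC)\big)^{1/4}\big\} & \text{if } C\ge KL^4dM.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Up to logarithms, the cost is therefore $M^2$ for $M\le d$, then $dM$ for $d\le M\le d^2$, and then $M^2/d$. Section~\ref{sec:counter} gives two counterexamples to any cheaper protocol. Sections~\ref{sec:few} and~\ref{sec:many} prove the two upper bounds below, and Section~\ref{sec:implications} deduces Theorem~\ref{thm:main}.

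\begin{lemma}\label{lemma:few}
Let $M\le B\le M\min\{M,d\}$. A deterministic algorithm, with messages of $O(d^2)$ numbers, makes at most $6B$ contacts and has expected regret $O(dML\sqrt{T/B})$.
\end{lemma}

\begin{lemma}\label{lemma:many}
Let $d\le M$ and $\kappa\ge K_1ML^3$, for a large enough universal constant $K_1$. A randomised algorithm makes $O(\kappa dL)$ contacts in expectation and has expected regret $O\big(L^4\sqrt{dT(d+M/\sqrt\kappa)}\big)$.
\end{lemma}

Earlier algorithms make contact when a determinant has grown by a set factor, a rule due to \citet{abbasi2011}. In repairing the analysis of C$^2$UCB \citep{qin2014}, \citet{oetomo2019} expand such a determinant in eigenvalues and find that it dominates a trace, with equality for co-linear vectors. A trace is a sum over rounds. It can thus drive one coin toss per round, which the adversary cannot foresee, and this leads to Lemma~\ref{lemma:many}. A rescaled form of the expansion leads to Lemma~\ref{lemma:few}. Co-linear vectors supply the hard instance behind the term $M^2/d$.

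\paragraph{Notation.} We write $\|\x\|_{\V}=\sqrt{\x^\top\V\x}$ and $(z)_+=\max\{z,0\}$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. A quantity attached to round $t$ is \emph{predictable} if it is determined before $\eta_t$ is drawn. A \emph{stretch} of an agent consists of its rounds after one contact (or the start), up to and including its next contact (or the horizon).

\paragraph{Volumetric Expansion.} Let $\V$ be positive definite and $\G=\sum_{t\in S}\x_t\x_t^\top$. Then $\det(\V+\G)/\det\V=\prod_i(1+\lambda_i)$, where the $\lambda_i\ge0$ are the eigenvalues of $\V^{-1}\G$. Keeping the terms of degree at most one gives \citep[Lemma 2]{oetomo2019}
\begin{equation}\label{eq:trace}
\frac{\det(\V+\G)}{\det\V}\ \ge\ 1+\sum_{t\in S}\|\x_t\|^2_{\V^{-1}}\;.
\end{equation}
Doing the same within each factor $(1+\lambda_i)^M$ gives
\begin{equation}\label{eq:scaled}
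\left(\frac{\det(\V+\G)}{\det\V}\right)^{M}\ \ge\ \frac{\det(\V+M\G)}{\det\V}\;.
\end{equation}
We also use that $\log\det(\I+\G)\le d\log(1+T)\le 2dL$ for every set $S$ of rounds.

\paragraph{Martingale Inequalities.} Let the vectors $\x_t$ be predictable, let $\V_0$ be positive definite, and put $\V_n=\V_0+\sum_{t\le n}\x_t\x_t^\top$. By \citet[Theorem 1]{abbasi2011}, with probability at least $1-\delta$, for all $n$,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_{t\le n}\eta_t\x_t\Big\|^2_{\V_n^{-1}}\le\log\frac{\det\V_n}{\det\V_0}+2\log\frac1\delta\;.
\end{equation}
This applies to any predictably chosen subset of the rounds. We also use Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\section{Two Counterexamples}\label{sec:counter}

Fix an algorithm with at most $C$ expected contacts on every instance. It suffices to bound its regret on a random instance. Rounds not used by a construction are given the action set $\{\mathbf 0\}$.

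The first example joins the standard hypercube argument \citep[Chapter 24]{lattimore2020} to the observation of \citet{he2022} and \citet{min2023} that a silent agent learns alone.

\begin{example}\label{ex:silent}
Let $C\le dM/8$. We show that
\begin{equation}\label{eq:lower1}
\cR(C)\ge\frac{dM\sqrt T}{64\sqrt{C+M}}\;.
\end{equation}
Put $g=\max\{1,\lceil8C/M\rceil\}\le d$, $k=\lfloor d/g\rfloor$, $n=\lfloor T/(gM)\rfloor$ and $\Delta^2=k/(4n)$. The coordinates of $\bt$ are independent and uniform on $\{\pm\Delta\}$, so $\|\bt\|_2^2\le d^2M/(2T)\le1$. The noise is standard Gaussian. Take $g$ disjoint groups of $k$ coordinates. For each group in turn, each agent makes one \emph{visit} of $n$ consecutive rounds, with action set $\{\pm1/\sqrt k\}^k$ on those coordinates.

An agent starts a visit with no information about that group. Consider a copy of the agent that stops learning, and plays a fixed action, once the original makes contact. Flipping one sign of the group changes the law of the copy's observations by Kullback--Leibler divergence at most $2n\Delta^2/k=1/2$. By Pinsker's inequality, each sign of each of its actions is wrong with probability at least $1/4$. A wrong sign costs $2\Delta/\sqrt k$. The copy's regret over the visit therefore lies in $[0,k\sqrt n]$ and has mean at least $k\sqrt n/4$.

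The original and the copy agree on visits without a contact. Hence the total expected regret is at least $k\sqrt n\,(gM/4-C)\ge k\sqrt n\,gM/8$. Now \eqref{eq:lower1} follows from $k\ge d/(2g)$, $n\ge T/(2gM)$ and $gM\le8(C+M)$. The same calculation for one learner who sees everything, with $k=d$ and $n=T$, gives $\cR(C)\ge d\sqrt T/4$ for every $C$.
\end{example}

The second example shows that the quadratic dependence on $M$ persists in every fixed dimension. The adversary stops activating an agent whose unreported data have become too informative, and does so in a way that itself reveals nothing.

\begin{example}\label{ex:retire}
Let $d\le C\le M^2$. We show that
\begin{equation}\label{eq:lower2}
\cR(C)=\Omega\Big(d\sqrt T\,\big(M^2/(dC)\big)^{1/4}\Big)\;.
\end{equation}
Put
\[
n=\lfloor T/d\rfloor,\qquad h=\frac1{16}\sqrt{\frac d{2C}},\qquad \Delta^2=\frac{hM}{200n}\;.
\]
Then $1/(23M)\le h\le1/4$ and $n\ge dM^2$, whence $2\Delta\le h$ and $d\Delta^2\le1$. Let $\theta_i=\sigma_i\Delta$ for independent uniform signs $\sigma_i$. There are $d$ phases of $n$ rounds. Phase $i$ has action set $\{\pm\mathbf e_i\}$ and rewards in $\{\pm1\}$. Whichever action is played, the agent in effect observes a sign $\xi$ of mean $\sigma_i\Delta$.

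Fix a phase and write $\sigma=\sigma_i$. The adversary always activates the \emph{current} agent, initially agent $1$. After a round it may \emph{retire} this agent for the rest of the phase, and the next agent becomes current. Let $\cG$ denote the public record. It contains everything that happened before the phase, the times of all contacts and retirements so far, the server's coins, and each agent's observations and coins up to its latest contact. Let $\cF$ consist of $\cG$ and the current agent's remaining observations and coins. Everything the current agent knows is in $\cF$. Define
\[
a=\E[\sigma\mid\cG],\qquad b=\E[\sigma\mid\cF]\;.
\]
Both start at $0$. The phase is \emph{live} until $|a|>1/2$ or agent $M$ becomes current, an event determined by $\cG$. After that there are no retirements, and we freeze $a$ and $b$. The adversary ensures that $|b-a|\le h$ at the start of each live round. We follow $\E a^2$ and $\Phi=\E(b-a)^2$ through the three steps of such a round.

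\emph{Observation.} By Bayes' rule $b$ becomes $(b+\Delta\xi)/(1+b\Delta\xi)$. This is a martingale step of size at most $2\Delta$, and $a$ is unchanged. So $\Phi$ grows by at most $4\Delta^2$, and now $|b-a|\le2h$.

\emph{Contact.} Let $q$ be the probability of a contact given $\cG$. If there is one, $a$ moves to $b$. Otherwise $a$ moves by $\gamma=\E[b-a\mid\cG,\text{ no contact}]$. Here $|\gamma|\le2h$, and $(1-q)|\gamma|\le2hq$ because $\E[b-a\mid\cG]=0$. The conditional variance of this martingale step of $a$ is thus at most $8h^2q$. Since $b$ is unchanged and $a$ is its conditional mean given a larger record, $\Phi$ does not grow.

\emph{Retirement.} Suppose that still $|a|\le1/2$. For $s\in[0,h]$ let
\[
U_\pm(s)=\frac{\E\big[(\pm(b-a)-s)_+\mid\cG\big]}{(1\mp a-s)(1\pm a)}\;.
\]
These functions are continuous, they are non-increasing since $|b|\le1$, and $U_+(0)=U_-(0)$. So there are $s_+,s_-\in[0,h]$, one of them equal to $h$, with $U_+(s_+)=U_-(s_-)=:U$. Let $b'$ be the nearest point to $b$ in $[a-s_-,a+s_+]$. The adversary retires the agent with probability
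\[
\frac{2\,\big(\sigma(b-b')\big)_+}{(1+\sigma b)(1-\sigma b')}\;.
\]
When $\sigma(b-b')>0$, the probability of survival equals $\frac{(1-\sigma b)(1+\sigma b')}{(1+\sigma b)(1-\sigma b')}\in[0,1]$. By Bayes' rule, survival therefore changes $b$ to $b'$. Given $\cG$ and $\sigma$, the data in $\cF$ have density $(1+\sigma b)/(1+\sigma a)$ relative to their law given $\cG$. The probability of retirement given $\cG$ and $\sigma$ is hence $2U$ for both values of $\sigma$, so this step leaves $a$ unchanged. On retirement the unreported data leave $\cF$, and $b$ becomes $a$. Either way $|b-a|\le h$ is restored.

If $s_+=h$, then $(b-a)^2$ falls by at least $2h(b-a-h)_+$. The conditional mean of this amount is $2hU(1-a-h)(1+a)\ge\frac38h\cdot2U$. The case $s_-=h$ is symmetric. So $\Phi$ falls by at least $\frac38h$ times the probability of retirement.

\emph{Conclusion.} As $\Phi\ge0$, the expected number of retirements in a phase is at most $11n\Delta^2/h$. By Markov's inequality, agent $M$ becomes current with probability at most $22n\Delta^2/(hM)<1/8$. At least half of the phases have at most $2C/d$ expected contacts. In such a phase the final value of $a$ has $\E a^2\le16h^2C/d=1/32$, so $|a|$ exceeds $1/2$ with probability at most $1/8$. Each of its rounds is therefore live with probability at least $3/4$. At the start of a live round $|b|\le3/4$, so the agent errs with probability at least $1/8$, at cost $2\Delta$. The total expected regret is at least $\frac d2\cdot\frac{3n\Delta}{16}=\Omega(\sqrt{dThM})$, which is \eqref{eq:lower2}.
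\end{example}

\section{Proof of Lemma~\ref{lemma:few}}\label{sec:few}

Each agent gives the server's data only weight $1/M$, as in a power prior \citep{ibrahim2000}. This lets it use a confidence radius smaller than $\sqrt d$. Put $\tau=dML/B$, so that $\tau\ge L\max\{1,d/M\}$.

The server holds $\V=\I+\sum\x_t\x_t^\top$ and $\bs=\sum y_t\x_t$, summed over uploaded rounds. Let $(\bar\V,\bar\bs)$ be an agent's latest download, initially $(\I,\mathbf 0)$, and let $S$ be the rounds of its current stretch so far. The agent maintains
\[
\G=\sum_{t\in S}\x_t\x_t^\top,\qquad \W=\bar\V/M+\G,\qquad \bu=\bar\bs/M+\sum_{t\in S}y_t\x_t\;.
\]
It plays a maximiser of $\x^\top\W^{-1}\bu+\beta\|\x\|_{\W^{-1}}$, where $\beta$ is a large constant multiple of $\sqrt\tau$. After adding the new observation, it makes contact if $\log\det\W-\log\det(\bar\V/M)>2\tau$. It then uploads its two local sums and downloads the updated $(\V,\bs)$.

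To count contacts, we divide time into periods, as \citet{he2022} do. Assign a contact to period $j$ if $\log\det\V\in[j\tau,(j+1)\tau)$ just before it. There are at most $1+2dL/\tau=1+2B/M$ periods. If a contact is not the agent's first in its period, then $\log\det\V<\log\det\bar\V+\tau$, and so
\[
\log\det(\V+M\G)\ \ge\ \log\det(\bar\V+M\G)\ >\ \log\det\bar\V+2\tau\ >\ \log\det\V+\tau\;.
\]
By \eqref{eq:scaled}, the upload raises $\log\det\V$ by more than $\tau/M$. A period thus has at most $M$ such contacts, and at most $M$ first contacts. The total is at most $2M+4B\le6B$.

For the regret we apply \eqref{eq:selfnorm} twice. For fixed $(n_1,\dots,n_M)\in\{0,\dots,T\}^M$, the set consisting of the first $n_m$ rounds of each agent $m$ is chosen predictably. The uploaded set is always of this form. A union bound gives, with probability at least $1-1/T$ and at all times,
\[
\|\bs-\V\bt\|^2_{\V^{-1}}=O\big((d+M)L\big)=O(M\tau)\;.
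\]
Next apply \eqref{eq:selfnorm} from each round at which a stretch may begin, conditionally on the past, with $\V_0=\bar\V/M$ and $\delta=T^{-2}$. With probability at least $1-1/T$, whenever an agent chooses an action we have $\|\sum_{t\in S}\eta_t\x_t\|^2_{\W^{-1}}\le2\tau+4L\le6\tau$. On both events, since $\W\succeq\bar\V/M$,
\[
\|\W^{-1}\bu-\bt\|_{\W}\le\frac{\|\bar\bs-\bar\V\bt\|_{\bar\V^{-1}}}{\sqrt M}+\sqrt{6\tau}\le\beta\;.
\]
By optimism, round $t$ then costs at most $2\beta\min\{1,\|\x_t\|_{\W^{-1}}\}$. Using $\min\{1,z\}\le2\log(1+z)$ and \eqref{eq:trace} for all but the last round of a stretch, the squares of these minima sum to at most $4\tau+1\le5\tau$ per stretch. There are at most $7B$ stretches. By Cauchy--Schwarz the regret is at most $2\beta\sqrt{35\tau BT}=O(dML\sqrt{T/B})$. The failure events add at most $4$ to its expectation. \qed

\section{Proof of Lemma~\ref{lemma:many}}\label{sec:many}

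The union bound of Section~\ref{sec:few} adds order $ML$ to the server's squared confidence radius, which is too much when $M\gg d$. Here agents report at random times, and the server uses that randomness to limit the adversary's influence on its estimate.

\paragraph{The algorithm.} The server stores the uploaded rounds and the matrix $\V=\I+\sum\x_t\x_t^\top$ built from them. Let $\V_t$ be this matrix at the start of round $t$. The active agent holds its latest download $(\bar\V_t,\bar\bt_t)$, initially $(\I,\mathbf 0)$, and plays a maximiser of $\bar\bt_t^\top\x+\beta\|\x\|_{\bar\V_t^{-1}}$. The \emph{weight} $w_t\le1$ is the least power of two that is at least $\max\{\|\x_t\|^2_{\bar\V_t^{-1}},1/T\}$. It takes $O(L)$ possible values.

After the reward, the agent tosses a fresh coin and makes contact with probability $p_t=\min\{1,\kappa w_t\}$. Round $t$ is \emph{sure} if $p_t=1$, and \emph{unsure} otherwise. At a contact the agent uploads $(t,m_t,\x_t,y_t,w_t)$ for each round of its stretch, and downloads the updated $\V$ and a new estimate. The estimate and $\beta$ are specified below. Claims~\ref{claim:weight} and~\ref{claim:pass} hold however they are chosen.

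\begin{claim}\label{claim:weight}
Let $\Lambda=K_0dL$ for a large enough universal constant $K_0$. With probability at least $1-1/T$ there is a set $E$ of $O(dML)$ sure rounds such that $\sum_{t\notin E}w_t\le\Lambda$.
\end{claim}

\begin{proof}
Along a stretch, $\exp(\sum p_t)$ times the indicator of no contact so far is a supermartingale, as $(1-p)e^p\le1$. Apply Ville's inequality from each possible starting round. With probability at least $1-1/T$, in every stretch the rounds without contact have $\sum p_t\le2L$. The unsure rounds of any stretch then have total weight at most $(2L+1)/\kappa\le1/M$, and only its last round can be sure.

Call a stretch \emph{fresh} if it ends in a contact and $\det\V\le2\det\bar\V$, where $\V$ is the server's matrix just before that contact and $\bar\V$ is the agent's copy. The determinant can double only $O(dL)$ times, so each agent has $O(dL)$ stretches that are not fresh. Let $E$ consist of the sure rounds of these stretches. Their other rounds have total weight $O(dL)$.

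In a fresh stretch the eigenvalues of $\bar\V^{-1}\V$ are at least $1$ and have product at most $2$, so $\V\preceq2\bar\V$. Let $\ell\le2$ be the sum of $\|\x_t\|^2_{\bar\V^{-1}}$ over the stretch. By \eqref{eq:trace}, its upload raises $\log\det\V$ by at least $\log(1+\ell/2)\ge\ell/4$. These sums therefore total at most $8dL$. Finally $w_t\le2\|\x_t\|^2_{\bar\V_t^{-1}}+2/T$.
\end{proof}

\paragraph{Tests.} The server estimates $\bt$ by testing, in the spirit of \citet{birge2006}. Let $\bar r$ be the least power of four that is at least $\max\{36\Lambda,M/\sqrt\kappa\}$. Since $d\le M$, we have $\bar r=O(ML)$. A \emph{test} consists of a possible weight $w$ with $p:=\kappa w<1$, a number $r\in\{1,4,16,\dots,\bar r\}$, and a list of at most $r$ pairs $(t_i,s_i)\in[T]\times\{\pm1\}$, with repetitions allowed. Put
\[
\varepsilon=r^{-1/2},\qquad\rho=r/\bar r,\qquad n=\lceil\rho/p\rceil\;,
\]
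and for every round $t$ define the predictable quantities
\[
\bu_t=\frac{\varepsilon}{\sqrt w}\sum_{i:\,t_i\le t}s_i\x_{t_i},\qquad
\hat c_t=\frac{\bu_t^\top\V_t^{-1}\x_t}{\sqrt w},\qquad
z_t=\begin{cases}\sign(\hat c_t)&\text{if $w_t=w$ and $|\hat c_t|\ge2\varepsilon$,}\\0&\text{otherwise.}\end{cases}
\]
Rounds with $z_t\ne0$ are \emph{marked}. Cut the marked rounds of each agent into consecutive \emph{blocks} of $n$. The \emph{window} of a block consists of its last round and the agent's next $n-1$ marked rounds, so windows are disjoint. A block is \emph{kept} once the agent makes contact in a round of its window. At any time, let $N$ be the number of marked rounds, let $Q$ be the number of kept blocks, and let
\[
D(\bt')=\sum_{t\text{ in a kept block}}z_t\,(y_t-\bt'^\top\x_t)\;.
\]
Kept blocks have been uploaded, as have all earlier rounds of the same agent. So the server can evaluate $Q$ and $D$ whenever all the rounds $t_i$ have been uploaded. We then call the test \emph{available}.

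\begin{claim}\label{claim:pass}
There is a universal constant $K_2$ such that, with probability at least $1-1/T$, for every test and at the end of every round,
\begin{align}
|D(\bt)|&\le\Gamma:=K_2\sqrt n\left(\sqrt{(Q+\rho M)\,rL}+\rho ML\right),\label{eq:pass}\\
3Q&\ge pN-\rho M-K_2\,rL\;.\label{eq:kept}
\end{align}
\end{claim}

\begin{proof}
There are at most $O(L)(2T+1)^r$ tests with a given $r$. For each we exclude $O(T)$ events of probability $\delta$. A choice with $\log(1/\delta)=O(rL)$ therefore suffices for the union bound. Fix a test.

Fix also $\lambda\in\mathbb R$. For each block $j$ of each agent, let $Z_j$ be the sum of $\lambda z_t\eta_t-\lambda^2/2$ over those of its rounds played so far. Let $q_j=1$ if the block is kept. Otherwise let $q_j=1-(1-p)^k$, where $k$ of the $n$ coin tosses of its window remain to be made. Consider
\[
X=\prod_j\big(1-q_j+q_je^{Z_j}\big)\;,
\]
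in which blocks not yet begun contribute $1$. Drawing a reward changes at most one $e^{Z_j}$, by a supermartingale step. Tossing a coin changes at most one $q_j$, by a martingale step. So $X$ is a non-negative supermartingale, whatever the adversary does. By concavity of the logarithm and Ville's inequality, with probability at least $1-\delta$ we always have $\sum_jq_jZ_j\le\log X\le\log(1/\delta)$.

Kept blocks contribute $\lambda D(\bt)-\lambda^2nQ/2$ to this sum. If $n=1$, no other block contributes at the end of a round. If $n>1$, the only other contributions come from each agent's last complete block and its incomplete block, with $q_j\le np\le2\rho$. Let $Y$ be the sum of $|\sum_{t\in j}z_t\eta_t|$ over these at most $2M$ blocks. In both cases,
\begin{equation}\label{eq:mgf}
\lambda D(\bt)\le\log(1/\delta)+\tfrac12\lambda^2n\,(Q+4\rho M)+2\rho|\lambda|Y\;.
\end{equation}

To bound $Y$, fix the number of marked rounds of each agent and a sign for each of the $2M$ blocks. The resulting signed sum of the $\eta_t$ has predictable coefficients in $\{0,\pm1\}$, at most $2Mn$ of them non-zero. It is therefore $\sqrt{2Mn}$-sub-Gaussian. A union bound over the $(4(T+1))^M$ choices shows that, with probability at least $1-\delta$, we always have
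\[
Y=O\big(\sqrt{Mn\,(M+r)L}\big)=O(\sqrt n\,ML)\;,
\]
where we used $r\le\bar r=O(ML)$. Applying \eqref{eq:mgf} with $\lambda=\pm\sqrt{rL/(n(Q_0+\rho M))}$ for each possible value $Q_0\in\{0,\dots,T\}$ of $Q$ now gives \eqref{eq:pass}.

For \eqref{eq:kept}, let $F$ count the marked rounds that lie in the window of a block not kept before that round. Each such round increases $Q$ with probability $p$, and no other round increases it. Since $1-p+p/e\le e^{-p/2}$, the process $\exp(pF/2-Q)$ is a supermartingale. So with probability at least $1-\delta$ we always have $2Q\ge pF-2\log(1/\delta)$. The count $F$ omits at most $n-1$ marked rounds per agent and $n-1$ per kept block. As $(n-1)p\le\rho\le1$, we get $pF\ge pN-\rho M-Q$, and \eqref{eq:kept} follows.
\end{proof}

\paragraph{The estimate.} Let $\V^\circ=\I+\sum\x_t\x_t^\top$ and $\bt^\circ=(\V^\circ)^{-1}\sum y_t\x_t$, summed over the sure rounds so far. These rounds are uploaded at once. The server returns the vector $\bt'$ of least norm such that
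\begin{equation}\label{eq:feasible}
\|\bt'-\bt^\circ\|_{\V^\circ}\le3\sqrt{dL}\qquad\text{and}\qquad|D(\bt')|\le\Gamma\ \text{ for every available test},
\end{equation}
or $\mathbf 0$ if there is none. Being sure is predictable, so by \eqref{eq:selfnorm} the vector $\bt$ meets the first condition at all times with probability at least $1-1/T$. From now on we work on this event and those of Claims~\ref{claim:weight} and~\ref{claim:pass}. Then $\bt$ always satisfies \eqref{eq:feasible}.

\begin{claim}\label{claim:fail}
After any contact, every $\bt'$ satisfying \eqref{eq:feasible} has $H:=\|\bt-\bt'\|_{\V}=O(L^3\sqrt{\bar r})$.
\end{claim}

\begin{proof}
We may assume $H^2\ge72dL$. Put $\bv=(\bt-\bt')/H$ and, for uploaded rounds, $c_t=\bv^\top\x_t/\sqrt{w_t}$. Since $\bar\V_t\preceq\V_t\preceq\V$, we have $\|\x_t\|^2_{\V^{-1}}\le\|\x_t\|^2_{\V_t^{-1}}\le w_t$, and so $|c_t|\le1$.

We first choose $w$ and $r$. By \eqref{eq:feasible}, $\|\bt-\bt'\|^2_{\V^\circ}\le36dL\le H^2/2$. The unsure uploaded rounds therefore have $\sum c_t^2w_t\ge1/2$. By Claim~\ref{claim:weight}, those with $|c_t|<3/\sqrt{\bar r}$ contribute at most $9\Lambda/\bar r\le1/4$. Sort the others into $O(L^2)$ classes, by their weight $w$ and by the $\varepsilon=r^{-1/2}$ for which $3\varepsilon\le|c_t|<6\varepsilon$. Some class contributes $\Omega(L^{-2})$. Its size $N_0$ then satisfies
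\begin{equation}\label{eq:class}
pN_0=\kappa wN_0=\Omega(\kappa r/L^2)\;.
\end{equation}

We next choose the list. It records the mistakes of a second-order perceptron \citep{cesabianchi2005}, a way of encoding predictions that we take from \citet{bendavid2009}. Start from $\bu=\mathbf 0$ and go through the uploaded rounds of weight $w$ in order of time. At round $t$, let $\hat c=\bu^\top\V_t^{-1}\x_t/\sqrt w$. While $|\hat c-c_t|>\varepsilon$, append $(t,s)$ to the list with $s=\sign(c_t-\hat c)$, add $s\varepsilon\x_t/\sqrt w$ to $\bu$, and recompute $\hat c$. Each addition changes the potential $\|\bu\|^2_{\V_t^{-1}}-2\bu^\top\bv$ by
\[
-2\varepsilon|\hat c-c_t|+\varepsilon^2\|\x_t\|^2_{\V_t^{-1}}/w\ \le\ -\varepsilon^2\;.
\]
The potential starts at $0$, does not increase when $t$ advances, and is at least $-\|\bv\|^2_{\V_t}\ge-1$. So the list has at most $r$ entries and defines an available test. For this test, $|\hat c_t-c_t|\le\varepsilon$ on all uploaded rounds of weight $w$. Hence every round of the chosen class is marked, and every uploaded marked round has $z_tc_t\ge\varepsilon$.

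In particular $N\ge N_0$. As $\kappa\ge K_1ML^3$ with $K_1$ large, \eqref{eq:kept} and \eqref{eq:class} give $Q=\Omega(\kappa r/L^2)$ and $Q\ge\rho M$. Both $\bt$ and $\bt'$ pass the test. Using $wn\ge\rho/\kappa$ and $\varepsilon^2\rho=1/\bar r$,
\[
2\Gamma\ \ge\ D(\bt')-D(\bt)\ =\ H\sqrt w\sum_{t\text{ in a kept block}}z_tc_t\ \ge\ H\varepsilon\sqrt w\,nQ\ \ge\ \frac{H\sqrt n\,Q}{\sqrt{\kappa\bar r}}\;.
\]
Substituting $\Gamma$ and the bounds on $Q$,
\[
H=O\left(\sqrt{\kappa\bar r}\,\Big(\sqrt{\frac{rL}Q}+\frac{\rho ML}Q\Big)\right)=O\left(\sqrt{\bar rL^3}+\frac{ML^3}{\sqrt{\kappa\bar r}}\right)=O(L^3\sqrt{\bar r})\;,
\]
where the last step uses $M/\sqrt\kappa\le\bar r$.
\end{proof}

Take $\beta\ge1$ to be the bound of Claim~\ref{claim:fail}. Then $\|\bar\bt_t-\bt\|_{\bar\V_t}\le\beta$ in every round, so by optimism round $t$ costs at most $\min\{2,2\beta\sqrt{w_t}\}$. By Claim~\ref{claim:weight} and $M\le\sqrt T$, the regret is at most
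\[
2|E|+2\beta\sqrt{T\Lambda}=O\Big(L^4\sqrt{dT\big(d+M/\sqrt\kappa\big)}\Big)\;.
\]
Also $\sum_tp_t\le|E|+\kappa\Lambda=O(\kappa dL)$, and the expected number of contacts is $\E\sum_tp_t$. The failure events have total probability at most $3/T$ and add $O(1)$ to both expectations. \qed

\section{Implication of Lemmas~\ref{lemma:few} and~\ref{lemma:many}}\label{sec:implications}

We now prove Theorem~\ref{thm:main}, beginning with (b). The lower bounds are \eqref{eq:lower1}, \eqref{eq:lower2} and $\cR(C)\ge d\sqrt T/4$. The last of these covers $C>M^2$, where $\varphi(C)=1$.

For the upper bound in the first range, if $C\ge6M$ we use Lemma~\ref{lemma:few} with $B=\min\{C/6,M^2\}$. If $C<6M$, each agent runs the algorithm of \citet{abbasi2011} alone. Its regret over $T_m$ rounds is $O(dL\sqrt{T_m})$ with probability at least $1-T^{-2}$, for an expected total of $O(dL\sqrt{MT})$. In the second range, if $M\le d$ we use Lemma~\ref{lemma:few} with $B=M^2$. If $M>d$ we use Lemma~\ref{lemma:many} with $\kappa$ a small constant multiple of $C/(dL)$. Then $M/\sqrt\kappa=O(M\sqrt{dL/C})$, and the regret is $O(L^5\varphi(C)\,d\sqrt T)$.

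The first statement of (a) follows from Lemma~\ref{lemma:few} with $B=M^2$ when $M\le d$, and from (b) when $M>d$.

For the converse, let $\cR(C)\le Ad\sqrt T$ with $1\le A\le\sqrt M/128$. By \eqref{eq:lower1}, either $C>dM/8$ or $C+M\ge M^2/(64A)^2\ge4M$. In both cases
\[
C=\Omega\big(M\min\{M,d\}/A^2\big)\qquad\text{and}\qquad C\ge M/8\;.
\]
If $M\le d^2$ then $C^\star\le2M\min\{M,d\}$ and we are done. Otherwise $C^\star\le2M^2/d$, and we may assume $C\le M^2$. Applying \eqref{eq:lower2} to the budget $\max\{C,d\}\le8C$ gives $C=\Omega(M^2/(dA^4))$, as required. \qed

\section{Discussion}\label{sec:discussion}

When $M\le d$, Lemma~\ref{lemma:few} attains regret $O(d\sqrt T\log T)$ with at most $6M^2$ contacts, a number that depends on neither $d$ nor $T$. This is consistent with a bound of the kind proved by \citet{min2023}, which corresponds to $k=1$ in Example~\ref{ex:silent}. The regret $\sqrt{dMT}$ forced there exceeds $d\sqrt T$ only when $M>d$.

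When $M>d^2$, the main obstacle is that the adversary selects which data reach the server. In Example~\ref{ex:retire} the vectors within a phase are co-linear, which is the equality case of \eqref{eq:trace}, and every retirement hides evidence about the same direction. The tests of Section~\ref{sec:many} answer this attack. A direction closely aligned with the data is described by a short list, so few tests are needed for it, and each can afford to keep only a small random share of its blocks. Stopping an agent then removes, in expectation, only a small fraction of a block.

Three limits should be noted. First, we count contacts and not bits. The algorithm of Lemma~\ref{lemma:many} uploads raw time-stamped data and examines exponentially many tests, and we do not know a version with short messages and polynomial running time. Second, Example~\ref{ex:retire} needs a schedule that reacts to rewards. For schedules fixed in advance, our results give the same threshold when $M\le d^2$, and only the lower bound of order $dM$ beyond that. Third, we have not optimised logarithms, and Theorem~\ref{thm:main}(b) does not describe the regret for budgets between $dM/8$ and $KL^4dM$.

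\end{document}
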